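# How far below the observed Fisher information? A sharp threshold for linear models with random normal predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Feng (2010) stated that an extra estimation step can push the limiting covariance matrix in a generalized linear model below the information bound. We show that this statement is false, and study the finite-sample question that remains. In the normal linear model with known error variance, $n$ observations and $p$ centred normal predictors of unknown covariance, call an estimator *safe* if its mean squared error matrix never exceeds that of least squares. For $p\ge3$ and $n\ge3p$, least squares is the only safe estimator. When $p/n\to\kappa\in(0,1)$, there is a phase transition at
$$\kappa^*=1-2(\sqrt2-1)^{\sqrt2}=0.4249\ldots$$
Above $\kappa^*$, and for large $n$, a combination of nested regressions strictly improves every linear combination of the coefficients at every parameter value. The largest relative saving at the origin that a safe estimator can guarantee for all predictor covariances is $n^{-1/2+o(1)}$ above $\kappa^*$, and is exponentially small below it.

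## 1. Introduction

The accuracy of a regression estimator is usually measured against the inverse Fisher information, which for a linear model is the matrix of the Gauss–Markov theorem. The comparison can be made through traces or through the matrices themselves. The second is far more demanding, since it requires that no linear combination of the coefficients be estimated worse.

Zhu and Feng (2010) claimed improvements of both kinds for generalized linear models. They singled out the linear model with independent identically distributed observations as a case where the Gauss–Markov benchmark is beaten. In their Section 5 they asked how much an optimally chosen extra estimation could save. Their asymptotic claim is incorrect, as Proposition 2.1 shows. The question still makes sense in finite samples, and we study it for the identity link:
$$y_i=\beta^Tx_i+\varepsilon_i,\qquad x_i\sim N_p(0,\Sigma),\quad \varepsilon_i\sim N(0,1),\quad i=1,\dots,n. \tag{1.1}$$
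All the $x_i$ and $\varepsilon_i$ are independent, $\beta$ and $\Sigma>0$ are unknown, and $n\ge p+2$.

For a weighted trace, least squares is inadmissible when $p\ge3$; see Stein (1960) and Baranchik (1973). For matrices and a fixed design nothing can be gained, because each linear combination is estimated admissibly. That argument fails for random designs. Brown (1990) improved the intercept when the mean of the predictors is known, and Spiess (2017) improved the coefficient of an exogenous treatment without bias. These are the closest results known to us. They concern specified coefficients and use knowledge about the predictors. Shaffer (1991) and Zhang and Zhou (2026) study optimality within restricted classes under random designs. Abu-Shanab, Kent and Strawderman (2012) obtain matrix domination in the different problem of estimating a matrix of means.

We allow all estimators and find that the answer depends on $p/n$. For $p\ge3$ and $n\ge3p$, no matrix improvement exists, although the trace can be improved. For large $n$ and limiting ratio above $\kappa^*$, a strict improvement exists. The constant $\kappa^*$ is exactly where the saving that can be guaranteed over all $\Sigma$ changes from exponentially small to $n^{-1/2+o(1)}$.

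We borrow three classical ideas. They are the Hunt–Stein reduction, the use of the triangular group as in the covariance estimator of James and Stein (1961), and the differential inequality method of Hodges and Lehmann (1951).

Section 2 explains the formulation, Section 3 constructs the estimator, and Section 4 states the results. Section 5 discusses what remains open. The proofs of the theorems are in the Appendix.

## 2. Motivation of the formulation

### 2.1 A brief review of the asymptotic claim

**Proposition 2.1.** *Theorem 4.1 of Zhu and Feng (2010) is false, and remains so if their estimator is replaced by any other.*

*Proof.* Let $(Z_1,Z_2,Z_3)$ be uniform on the unit sphere and put $X=(Z_1,2Z_2)^T$. Let $Y=\gamma^TX+\varepsilon$, where $\varepsilon$ is an independent standard normal variable and $\gamma=(\cos t,\sin t)^T$, $0<t<\pi/2$. The density of $X$ is bounded below on its compact support. Every projection $\gamma^TX$ is uniform, and $E(X\mid\gamma^TX)$ is linear. Thus their conditions on the model hold.

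Put $V=EXX^T$ and $J=d\gamma/dt$. The Fisher information for $t$ is $i=J^TVJ$. The limiting variance that their theorem gives for the angle is
$$i^{-2}\{i-(J^TV\gamma)^2/\gamma^TV\gamma\},$$
which is below $i^{-1}$ for every $t$. In a regular model, an estimator that is asymptotically normal at every parameter can have limiting variance below $i^{-1}$ only on a Lebesgue null set (Le Cam 1953; Bahadur 1964). ∎

The slip is in the term $R_3$ of their Lemma 6.5. The smoother depends on $\gamma$ through its weights as well as its evaluation point, and only the latter dependence is differentiated.

### 2.2 The gain from an extra estimation

In model (1.1), let $S=\sum x_ix_i^T$ be the observed information and $\hat\beta$ the least squares estimator. Write
$$R_T(\beta,\Sigma)=E(T-\beta)(T-\beta)^T,\qquad R_0(\Sigma)=R_{\hat\beta}=ES^{-1}=\frac{\Sigma^{-1}}{n-p-1}.$$
Call $T$ *safe* if $R_0-R_T$ is nonnegative definite for all $(\beta,\Sigma)$. Equivalently, in every direction, minus twice the covariance of $T-\hat\beta$ with $\hat\beta$ is at least the second moment of $T-\hat\beta$. This is the condition that Zhu and Feng suggested for an extra estimation. We measure the possible gain by
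$$G(n,p)=\sup_{T\text{ safe}}\ \inf_{\Sigma>0}\left\{1-\frac{\operatorname{tr}\Sigma R_T(0,\Sigma)}{\operatorname{tr}\Sigma R_0(\Sigma)}\right\}. \tag{2.1}$$
The infimum requires the saving to hold in all linear coordinates for the predictors. By translation, any fixed $\beta$ in place of $0$ gives the same number.

## 3. Estimation procedure

### 3.1 The weights

Let $\omega(\theta)=\{\theta^2+(1-\theta)^2\}^{1/2}$ and
$$\ell(\rho)=\int_0^1\frac{d\theta}{1+\rho\,\omega(\theta)}.$$
This function decreases from $\infty$ to $0$ on $(-1,\infty)$. For $0<\kappa<1$, define $\rho$ by $\ell(\rho)=-\log(1-\kappa)$.

Since $1-\omega^2=2\theta(1-\theta)$, symmetry gives $\ell(1)=\int_0^1(1-\omega)\theta^{-1}d\theta$. An antiderivative is $\log(1-\theta+\omega)-\omega+2^{-1/2}\operatorname{arsinh}(2\theta-1)$. Hence
$$\ell(1)=\sqrt2\log(1+\sqrt2)-\log2=-\log(1-\kappa^*).$$
Thus $|\rho|<1$ for $\kappa>\kappa^*$, and $\rho>1$ for $\kappa<\kappa^*$.

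On $U=[1-\kappa,1]$, let a dot denote $u\,d/du$. By the choice of $\rho$, there is a smooth function $\theta(u)$ with
$$\dot\theta=1+\rho\,\omega(\theta),\qquad\theta(1-\kappa)=0,\quad\theta(1)=1. \tag{3.1}$$
Define
$$h=(1-\theta)\frac{1+\rho/\omega}{1+\rho\omega},\qquad\tilde h=\theta\,\frac{1+\rho/\omega}{1+\rho\omega}. \tag{3.2}$$
For a function on $U$, a subscript $j$ denotes its value at $u_j=1-\kappa j/p$. Put $H=\operatorname{diag}(h_j)$ and $\tilde H=\operatorname{diag}(\tilde h_j)$.

### 3.2 The estimator

Fix $0<\eta<1/2$ and $c_0>0$.

*Step 1.* Compute the Cholesky factorization $S=LL^T$, with $L$ lower triangular, and put $z=L^T\hat\beta$.

*Step 2.* Estimate the size of the signal by
$$N=\max\Big\{\sum_j\tilde h_j(z_j^2-1)+n^{1/2+\eta},\ n^{-2}(1+|z|^2)\Big\}.$$

*Step 3.* Set $T^*=\hat\beta-c_0L^{-T}Hz/N$.

Let $\hat\beta^{(k)}$ be the least squares estimator based on the first $k$ predictors, padded with zeros. With $h_{p+1}=0$,
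$$L^{-T}Hz=\sum_{k=1}^p(h_k-h_{k+1})\hat\beta^{(k)}. \tag{3.3}$$
The extra estimation is therefore a combination of nested regressions.

## 4. Main results

All the results concern model (1.1).

**Theorem 4.1.** *If $p\ge3$ and $n\ge3p$, every safe estimator equals $\hat\beta$ almost surely.*

**Theorem 4.2.** *Let $p/n\to\kappa\in(\kappa^*,1)$. There are $c_0,c>0$, depending only on $\kappa$, such that for all large $n$ and all $(\beta,\Sigma)$,*
$$R_{T^*}(\beta,\Sigma)\le\Big(1-\frac{c}{n^{1/2+\eta}+n\beta^T\Sigma\beta}\Big)R_0(\Sigma).$$

Neither the constant $\kappa^*$ nor the exponent $1/2$ can be lowered.

**Theorem 4.3.** *Let $p/n\to\kappa\in(0,1)$.*

1. *If $\kappa<\kappa^*$, then $G(n,p)\le e^{-cn}$ for some $c>0$ and all large $n$.*
2. *If $\kappa>\kappa^*$, then $G(n,p)=n^{-1/2+o(1)}$.*

**Remark 4.1.** Equation (3.1) governs both sides of the threshold. For $\rho<1$ it gives the weights of the estimator. For $\rho>1$ it gives the coordinate variances of the prior used to bound the saving.

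**Remark 4.2.** Theorem 4.1 and the upper bounds on $G$ also apply when the error variance is unknown, since it can be held fixed.

## 5. Further discussions

1. We do not settle exact admissibility for $1/3<\kappa\le\kappa^*$. Theorem 4.3 bounds the saving guaranteed over all $\Sigma$. It does not exclude a smaller guaranteed saving, or one that fades as $\Sigma$ varies.

2. The estimator $T^*$ depends on the order of the predictors. By convexity, its average over all orders also satisfies Theorem 4.2.

3. The proofs use normal predictors and the identity link. Whether $\kappa^*$ persists for other designs, and what replaces it for other links, are open questions.

## 6. Appendix

### 6.1 Conventions

By the Rao–Blackwell theorem it suffices to consider functions of $(\hat\beta,S)$. We have $z=L^T\beta+\xi$, where $\xi\sim N(0,I)$ is independent of $S$. For $\Sigma=I$, the entries of $L$ are independent, with $L_{jj}^2\sim\chi^2_{n-j+1}$ and standard normal entries below the diagonal.

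The symbol $\nabla F$ denotes a Jacobian, and $\langle A,B\rangle=\sum A_{ij}B_{ij}$. Positive constants $c,C$ may change from line to line.

We use the following fact three times. If $\chi$ and $k\ge0$ are continuous and $A>0$, then
$$\chi(t)\ge A+\int_{t_1}^tk\chi^2\ \text{ on }[t_1,t_2]\quad\Longrightarrow\quad\int_{t_1}^{t_2}k\le\frac1A. \tag{A.1}$$
Indeed, the right side $y(t)$ of the hypothesis satisfies $(-1/y)'\ge k$.

### 6.2 Proofs

**Lemma 6.1.** *For $\kappa>\kappa^*$, the functions*
$$P(u)=\frac{h(u)}u+\int_{1-\kappa}^u\frac{h(s)}{s^2}\,ds,\qquad\tilde P(u)=u\tilde h(u)+\int_u^1\tilde h(s)\,ds$$
*are positive, and $(h+\tilde h)^2<2P\tilde P$ on $U$.*

*Proof.* Put $Y=\theta/\dot\theta$ and $Z=(1-\theta)/\dot\theta$. Differentiating (3.1) gives
$$\dot Y=\frac{1+\rho(1-\theta)/\omega}{\dot\theta}>0,\qquad-\dot Z=\frac{1+\rho\theta/\omega}{\dot\theta}>0.$$
Hence $h=\dot Y-Y$ and $\tilde h=-\dot Z-Z$. Since $Y(1-\kappa)=Z(1)=0$, integration gives $P=\dot Y/u$ and $\tilde P=-u\dot Z$. Substituting,
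$$2P\tilde P-(h+\tilde h)^2=(1-\rho^2)/\dot\theta^2>0.\qquad∎$$

Call $T$ *equivariant* if $T(g^{-T}\hat\beta,gSg^T)=g^{-T}T(\hat\beta,S)$ almost everywhere, for each lower triangular $g$ with positive diagonal.

**Lemma 6.2.** *The supremum in (2.1) may be restricted to equivariant estimators.*

*Proof.* The safe estimators with guaranteed saving at least a given number form a convex set, bounded in every $L^2(P_{\beta,\Sigma})$. Embed it in the product of weakly compact balls of these spaces. Weak limits in two of the spaces agree, as one sees by integrating bounded functions against the minimum of the two densities. The risk constraints are weakly closed. The set is therefore compact.

The triangular group acts on it by continuous affine maps. The group is solvable, so the Markov–Kakutani theorem, applied along its derived series, gives a fixed point whenever the set is nonempty. ∎

For the next two lemmas, let $p/n\to\kappa\in(0,1)$, let $T$ be safe and equivariant, and take $\Sigma=I$. Put
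$$f=T-\hat\beta,\quad\mu(\beta,S)=E(f\mid S),\quad\mathcal G=-(\nabla\mu\,S^{-1}+S^{-1}\nabla\mu^T),$$
$$\bar\mu(\beta)=E\mu,\qquad\Lambda(\beta)=E\mathcal G,\qquad\Psi(\beta)=-E(S\mu).$$
Differentiating the normal density gives $E\{f(\hat\beta-\beta)^T\mid S\}=\nabla\mu\,S^{-1}$. Therefore
$$R_0-R_T=\Lambda-Eff^T,\qquad\Lambda\ge\bar\mu\bar\mu^T,\qquad E(S\mathcal GS)=\nabla\Psi+\nabla\Psi^T. \tag{A.2}$$

Safety gives $E|f|^2\le4\operatorname{tr}R_0\le C$. Each derivative of $\mu$ has the form $E(f\mathcal H\mid S)$, where $\mathcal H$ is a Hermite polynomial in $\xi$ with coefficients polynomial in $L$. Every fixed moment of $\|S\|/n$ and of $\operatorname{tr}S^{-1}$ is bounded for large $n$. By Cauchy–Schwarz, $\bar\mu$, $\Psi$ and $\Lambda$ have bounded derivatives of all orders. Moreover $\operatorname{tr}\Lambda\le C$, and $\Lambda$ has Lipschitz constant at most $n^C$. These bounds justify the differentiations and integrations by parts below.

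For a vector field $a(\beta)$ and a matrix field $A(\beta)$, define
$$(\mathcal Ta)_i=(n-i)a_i-\partial_i\sum_{j\ge i}\beta_ja_j-\beta_i\sum_{j<i}\partial_ja_j,$$
$$(\mathcal T_1A)_{il}=(\mathcal TA_{\cdot l})_i+\delta_{il}\sum_{j\ge i}A_{jj}+1_{l<i}A_{li},$$
$$(\mathcal T_2A)_{ik}=(\mathcal TA_{i\cdot})_k-\delta_{ik}\sum_{l<k}A_{ll}-1_{k\le i}A_{ki}.$$
Write $\Pi=\mathcal T_2\mathcal T_1$.

**Lemma 6.3.** *If the entries of $a$ and $A$ are polynomials times a normal density, then for $\tau>0$,*
$$\int a^T\Psi(\tau\beta)\,d\beta=-\int(\mathcal Ta)^T\bar\mu(\tau\beta)\,d\beta, \tag{A.3}$$
$$\int\langle A,(\nabla\Psi+\nabla\Psi^T)(\tau\beta)\rangle\,d\beta=\int\langle\Pi A,\Lambda(\tau\beta)\rangle\,d\beta. \tag{A.4}$$

*Proof.* Put $\Phi=\mathcal GS$ and $\bar\Phi=E\Phi$. By equivariance, the values of $\mu,\Phi,\mathcal G$ at $(\beta,gSg^T)$ are those of $g^{-T}\mu$, $g^{-T}\Phi g^T$, $g^{-T}\mathcal Gg^{-1}$ at $(g^T\beta,S)$.

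Take $g^T=I+te_ie_j^T$ with $i\le j$. The score at $t=0$ of the law of $gSg^T$ is $s_{ij}=S_{ij}-n\delta_{ij}$. Differentiating expectations gives
$$Es_{ij}\mu_k=\beta_j\partial_i\bar\mu_k-\delta_{ki}\bar\mu_j,$$
$$Es_{ij}\Phi_{kl}=\beta_j\partial_i\bar\Phi_{kl}-\delta_{ki}\bar\Phi_{jl}+\delta_{jl}\bar\Phi_{ki},$$
$$Es_{ij}\mathcal G_{kl}=\beta_j\partial_i\Lambda_{kl}-\delta_{ki}\Lambda_{jl}-\delta_{il}\Lambda_{kj}.$$
The formal adjoint of $\mathcal T$ is
$$(\mathcal T^*\phi)_j=(n-j)\phi_j+\beta_j\sum_{k\le j}\partial_k\phi_k+\sum_{k>j}\beta_k\partial_j\phi_k.$$
Summing the preceding identities gives $E(S\mu)=\mathcal T^*\bar\mu$ and
$$E(S\Phi)_{jl}=(\mathcal T^*\bar\Phi_{\cdot l})_j+\delta_{jl}\sum_{k\le j}\bar\Phi_{kk}+1_{j<l}\bar\Phi_{lj},$$
$$\bar\Phi_{lj}=E(S\mathcal G)_{jl}=(\mathcal T^*\Lambda_{\cdot l})_j-\delta_{jl}\sum_{k>j}\Lambda_{kk}-1_{l\le j}\Lambda_{lj}.$$
Integration by parts proves the lemma for $\tau=1$. All the operators commute with dilations, so it holds for every $\tau$. ∎

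For continuous functions $b>0$ and $m$ on $U$, put
$$q_m=um+\int_{1-\kappa}^um,\qquad\Delta_m=uq_m-\int_u^1q_m,\qquad\Delta_b^*=\frac{q_b}b\int_{1-\kappa}^ub+\int_u^1q_b.$$
For a continuous function $\nu$, let $\nu\beta$ have coordinates $\nu_j\beta_j$.

**Lemma 6.4.** *Let $\beta\sim N(0,\operatorname{diag}(b_j)/n)$, and evaluate $\Psi,\nabla\Psi,\Lambda$ at $\tau\beta$. For each $\epsilon>0$ there is $c>0$ such that, for large $n$,*
$$2E\Big\{(\nu\beta)^T\nabla\Psi\,(\nu\beta)+\frac1n\sum_jm_j\partial_j\Psi_j\Big\}\ge\{E(\nu\beta)^T\Psi\}^2+n(d-\epsilon)E\operatorname{tr}\Lambda-e^{-cn}. \tag{A.5}$$
*Here $d=\min\Delta_m-C\|\nu\|_\infty^2$, where $C$ depends only on $\kappa$, $\min b$ and $\max b$. If $\nu\equiv1$, one may instead take $d=\min(\Delta_m-\Delta_b^*)$. The assertion is uniform in $T$, in $\tau>0$, and in $(b,m,\nu)$ over compact sets with $b>0$.*

*Proof.* Let $\pi$ be the density of $\beta$, and put $\lambda_j=n/b_j$. The left side of (A.5) is the left side of (A.4) for
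$$A_0=\pi\{(\nu\beta)(\nu\beta)^T+\operatorname{diag}(m_j)/n\}.$$
We compute $\Pi A_0$ and then cancel its unwanted terms.

*Step 1: bookkeeping.* Say that a field has *order $s$* if its entries are $\pi(\alpha_i\delta_{il}+N_{il}\beta_i\beta_l)$, where $\alpha_i,N_{il}$ are polynomials of bounded degree in $\beta_1^2,\dots,\beta_p^2$ with all coefficients $O(s)$. Its operator norm is then at most $Cs\pi(1+|\beta|)^C$.

The sums defining $\mathcal T_1$ and $\mathcal T_2$ have at most $p$ terms, and $\partial_j\pi=-\lambda_j\beta_j\pi$. A sum over $j$ of terms containing the factor $\beta_j^2$ produces each monomial a bounded number of times. Hence each operator takes order $s$ to order $ns$. For scalar $g$,
$$\mathcal T(ga)_i=g(\mathcal Ta)_i-\partial_ig\sum_{j\ge i}\beta_ja_j-\beta_i\sum_{j<i}a_j\partial_jg. \tag{A.6}$$
So if $g$ is affine in the $\beta_j^2$ with bounded coefficients, its commutator with either operator preserves the order.

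*Step 2: calculation.* Direct differentiation gives
$$\mathcal T(\pi e_l)_i=\pi\{(n-i-1)\delta_{il}+\lambda_{i\wedge l}\beta_i\beta_l\},\qquad\mathcal T(\pi\nu\beta)=\pi v,$$
where $v_i=V_i[\nu]\beta_i$ and
$$V_i[\nu]=(n-i-2)\nu_i+\lambda_i\sum_{j\ge i}\nu_j\beta_j^2+\sum_{j<i}\nu_j(\lambda_j\beta_j^2-1).$$
Thus $\mathcal T_1\{\pi\operatorname{diag}(m_j)/n\}$ has the form in Step 1, with constant coefficients
$$\alpha_i=\frac1n\Big\{(n-i-1)m_i+\sum_{j\ge i}m_j\Big\},\qquad N_{il}=\frac{m_l}{b_{i\wedge l}}.$$
By (A.6), up to a field of order 1, the $(i,k)$ entry of $\Pi\{\pi\operatorname{diag}(m_j)/n\}$ is
$$\pi\Big[\delta_{ik}\Big\{(n-i)\alpha_i-\sum_{l<i}\alpha_l\Big\}+\beta_i\beta_k\{\alpha_i\lambda_{i\wedge k}+V_k[N_{i\cdot}]\}\Big]. \tag{A.7}$$

Next, the $(i,l)$ entry of $\mathcal T_1\{\pi(\nu\beta)(\nu\beta)^T\}$ is
$$\pi\Big[v_i\nu_l\beta_l+\delta_{il}\sum_{j\ge i}\nu_j(\nu_j-\nu_i)\beta_j^2+1_{l<i}\nu_l(\nu_i-\nu_l)\beta_i\beta_l\Big].$$
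Apply $\mathcal T_2$, using (A.6) with $g=v_i$ on the first term. This gives
$$\Pi\{\pi(\nu\beta)(\nu\beta)^T\}=\pi vv^T+\text{a field of order }n\|\nu\|_\infty^2. \tag{A.8}$$
For $\nu\equiv1$, write $V_i=V_i[1]$ and $B_i=\sum_{j\ge i}\beta_j^2$. The same calculation gives exactly
$$\pi^{-1}\Pi(\pi\beta\beta^T)_{ik}=v_iv_k-\delta_{ik}\Big(B_iV_i+\sum_{l<i}V_l\beta_l^2\Big)-\beta_i\beta_kD_{i\wedge k}, \tag{A.9}$$
where $D_i=V_i+2\lambda_iB_i+2\sum_{l<i}\lambda_l\beta_l^2$.

*Step 3: concentration.* Let $\mathcal E$ be the event that $|\sum_{j\le i}(\lambda_j\beta_j^2-1)|\le\delta n$ for every $i$. For fixed $\delta>0$, its complement has probability at most $e^{-cn}$. In the rest of this proof, $o(1)$ means uniformly small when $\delta$ is small and then $n$ is large.

On $\mathcal E$, approximation by step functions shows that sums of $\phi(u_j)\beta_j^2$ over intervals differ by $o(1)$ from the corresponding integrals of $\phi b$. This holds uniformly over compact sets of continuous $\phi$. In particular $|\beta|\le C$ and
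$$V_i[\nu]/n=(q_{\nu b}/b)(u_i)+o(1).$$

For a kernel $K$ on $U^2$, let $[K]$ be the matrix with entries $\beta_i\beta_kK(u_i,u_k)$. Its norm is at most $|\beta|^2\|K\|_\infty$. After division by $n\pi$, (A.7) becomes $\operatorname{diag}\Delta_m(u_i)+[K_1]+o(1)$. After division by $n$, (A.9) becomes $vv^T/n-\operatorname{diag}\Delta_b^*(u_i)+[K_2]+o(1)$. The kernels $K_1,K_2$ are continuous and depend only on $b$ and $m$. Together with (A.8), this shows that for either choice of $d$,
$$\Pi A_0/\pi\ge vv^T+n\{d-o(1)\}I+n[K]\quad\text{on }\mathcal E \tag{A.10}$$
as quadratic forms, with a fixed continuous symmetric kernel $K$.

*Step 4: removal of the kernel.* Given a continuous $\phi$, choose a continuous $\sigma$ with $q_{\sigma b}=b\phi$. This is possible because $q_m=(u\int_{1-\kappa}^um)'$. With $M=\operatorname{diag}(\sigma_j/\lambda_j)$, put
$$A^\phi=n^{-1}\{M\nabla^2\pi\,M-M\operatorname{tr}(M\nabla^2\pi)\}.$$
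This field is symmetric and has zero divergence, so the left side of (A.4) vanishes for it. Explicitly,
$$A^\phi=\pi\{n^{-1}(\sigma\beta)(\sigma\beta)^T-n^{-1}\operatorname{diag}(\sigma_j^2/\lambda_j)-gM\},\qquad g=\frac1n\sum_j\sigma_j(\lambda_j\beta_j^2-1).$$
On $\mathcal E$ we have $g=o(1)$. By (A.8) and Step 1,
$$\Pi A^\phi/(n\pi)=[\phi\otimes\phi]+o(1).$$

Approximate $K$ uniformly by a finite sum of kernels $\pm\phi\otimes\phi$, and subtract the corresponding fields $\pm A^\phi$ from $A_0$. The resulting field $A$ gives the same value in (A.4). For small $\delta$ and large $n$, it satisfies
$$\Pi A/\pi\ge vv^T+n(d-\epsilon)I-n^C(1+|\beta|)^C1_{\mathcal E^c}I.$$
For a compact set of triples $(b,m,\nu)$, finitely many approximating kernels suffice.

Pair this inequality with $\Lambda\ge0$ and take expectations. The last term contributes at most $e^{-cn}$ in absolute value. By (A.2) and (A.3),
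$$Ev^T\Lambda v\ge(Ev^T\bar\mu)^2=\{E(\nu\beta)^T\Psi\}^2.\qquad∎$$

*Proof of Theorem 4.1.* Write $W_k(\cdot)$ for the Wishart law of dimension $p$ with $k$ degrees of freedom. Let $S\sim W_{n-2p}(I)$, which has a density because $n\ge3p$. Given $S$, let $\Omega\sim W_{2p}(S^{-1})$. Multiplying the densities shows that
$$S\mid\Omega\sim W_n((I+\Omega)^{-1}).$$
We have thus defined a proper prior for $\Sigma=(I+\Omega)^{-1}$.

Let $e$ be an independent uniform unit vector. Take $\beta=\tau\Omega^{1/2}e$, and examine the risk in the direction $a=\Omega^{-1/2}e$. Put $\zeta=L^T\Omega^{1/2}e$ and $w=L^{-1}a$.

The matrix $W=L^T\Omega L\sim W_{2p}(I)$ is independent of $S$. By polar decomposition, $(\zeta,w)$ is independent of $S$ and has the law of $(W^{1/2}e,W^{-1/2}e)$. This law is orthogonally invariant, $\zeta^Tw=1$, and $(|\zeta|^2,|w|^2)$ has the law of $(W_{11},(W^{-1})_{11})$.

Hence $|\zeta|^2\sim\chi^2_{2p}$, and $(|\zeta||w|)^{-2}$ is an independent $\operatorname{Beta}(\frac{p+1}2,\frac{p-1}2)$ variable. Its reciprocal has mean 2. With $\hat\zeta=\zeta/|\zeta|$, it follows that
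$$E(ww^T\mid\zeta)=|\zeta|^{-2}\Big\{\hat\zeta\hat\zeta^T+\frac{I-\hat\zeta\hat\zeta^T}{p-1}\Big\}. \tag{A.11}$$

For a safe $T$, write $F(z,S)=L^T(T-\hat\beta)$, where now $z=\tau\zeta+\xi$. Safety gives
$$E\{w^T(\xi+F)\}^2\le E|w|^2<\infty. \tag{A.12}$$
By (A.11), $J(\tau)=E|\zeta|^{-2}|F|^2\le(p-1)E(w^TF)^2$, so $J$ is bounded.

In particular, $\bar F(x)=EF(x+\xi,S)$ converges absolutely for almost every $x$. Being a normal convolution, it then converges everywhere and is smooth. Let $\phi(r)$ be the mean of its radial component over the sphere of radius $r$. On that sphere, the radial entry of $\nabla\bar F$ has mean $\phi'$, and the trace has mean $\phi'+(p-1)\phi/r$. Put
$$\psi(\tau)=-E\{|\zeta|^{-3}\phi(\tau|\zeta|)\}.$$
Since $p\ge3$, we have $E|\zeta|^{-4}<\infty$. Cauchy–Schwarz gives $\psi^2\le CJ$ and $E|\zeta|^{-2}|\phi'(\tau|\zeta|)|\le CJ^{1/2}$. Thus $\psi$ is bounded and absolutely continuous.

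By (A.11),
$$E(w^T\xi)(w^TF)=Ew^T\nabla\bar F(\tau\zeta)w=-(\psi'+\psi/\tau).$$
So (A.12) shows that $\chi=\tau\psi$ satisfies
$$\chi'\ge c\tau J\ge c'\chi^2/\tau,\qquad\chi(0+)=0.$$
Since $\int^\infty d\tau/\tau=\infty$, (A.1) forces $\chi\equiv0$. Therefore $J=0$ almost everywhere. As $(z,S)$ has a positive density, $F=0$ almost everywhere. ∎

*Proof of Theorem 4.2.* The estimator is equivariant, so take $\Sigma=I$. Fix a unit vector $a$, and put $w=L^{-1}a$ and $F(z)=-c_0Hz/N$. All estimates below are uniform in $a$ and $\beta$. The function $F$ is Lipschitz, and Stein's identity gives
$$a^T(R_0-R_{T^*})a=E\{-2w^T\nabla F\,w-(w^TF)^2\}. \tag{A.13}$$

We first study the denominator. The $z_j$ are independent, and $z_j$ is $L_{jj}\beta_j$ plus an independent centred normal variable of variance $1+\sum_{i>j}\beta_i^2$. The first expression in the definition of $N$ therefore has mean
$$\bar N=n\sum_j\beta_j^2\{\tilde P_j+o(1)\}+n^{1/2+\eta}\asymp n|\beta|^2+n^{1/2+\eta}.$$
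For every fixed $q\ge2$,
$$\|z_j^2-Ez_j^2\|_q\le C_q(1+|\beta|)(\sqrt n|\beta_j|+1+|\beta|).$$
The Marcinkiewicz–Zygmund inequality bounds the centred $L^q$ norms of $z^T\tilde Hz$ and $|z|^2$ by $C_q\sqrt n(1+|\beta|^2)\le C_q'n^{-\eta}\bar N$. Thus, outside an event whose probability is smaller than every power of $1/n$, the first expression attains the maximum and $|N/\bar N-1|\le n^{-\eta/2}$.

The exceptional event is negligible. The integrand in (A.13) is at most $Cn^4|w|^2/(1+|z|^2)$ in absolute value. Also $|w|^{-2}\sim\chi^2_{n-p+1}$, $|L^T\beta|^2\sim|\beta|^2\chi_n^2$, and
$$(1+|z|^2)^{-1}\le2(1+|\xi|^2)/(1+|L^T\beta|^2).$$
By Hölder's inequality, the event contributes $o(1/(n\bar N))$. On its complement the integrand equals
$$\frac{2c_0w^THw}N-\frac{4c_0(w^THz)(w^T\tilde Hz)+c_0^2(w^THz)^2}{N^2}.$$

The mean of an inverse Wishart matrix gives $E\sum_{j\le k}w_j^2=\sum_{j\le k}a_j^2/(n-k-1)$. Hence
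$$nEw^THw=\bar P+o(1),\qquad\bar P=\sum_ja_j^2P_j.$$
The variable $a^T\hat\beta^{(k)}$ has mean $\sum_{j\le k}a_j\beta_j$ and variance at most $(1+|\beta|^2)/(n-k-1)$. Put $\alpha=a^TH\beta$ and $\tilde\alpha=a^T\tilde H\beta$. Since $h$ has bounded variation, (3.3) gives
$$E(w^THz-\alpha)^2\le C(1+|\beta|^2)/n=o(\bar N/n).$$
The same holds for $\tilde H$ and $\tilde\alpha$. Also $\alpha^2+\tilde\alpha^2\le C\bar N/n$. So (A.13) equals
$$\frac{2c_0\bar P}{n\bar N}-\frac{4c_0\alpha\tilde\alpha+c_0^2\alpha^2}{\bar N^2}+o\Big(\frac1{n\bar N}\Big).$$

By Lemma 6.1 and Cauchy–Schwarz, there is $\delta>0$ such that
$$4\alpha\tilde\alpha\le(\alpha+\tilde\alpha)^2\le2(1-\delta)\bar P\sum_j\beta_j^2\tilde P_j\le\{2(1-\delta)+o(1)\}\bar P\bar N/n.$$
For small $c_0$, (A.13) is therefore at least $c/(n\bar N)$, as required. ∎

*Proof of Theorem 4.3.* By Lemma 6.2 and (A.2), an upper bound for $G$ follows from a bound for $\gamma_0=\operatorname{tr}\Lambda(0)$ that is uniform over safe equivariant estimators.

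*Part 1.* Here $\rho>1$. Take $b=(\dot\theta-\theta)/u^2>0$. Then
$$\int_{1-\kappa}^ub=\frac\theta u,\qquad q_b=\frac{\dot\theta}u,\qquad\int_u^1q_b=1-\theta,$$
and so
$$\Delta_b-\Delta_b^*=\dot\theta-2(1-\theta)-\frac{\theta\dot\theta}{\dot\theta-\theta}=\frac{(\rho^2-1)\omega^2}{\dot\theta-\theta}>0.$$
Choose $\vartheta\in(0,1)$ with $\Delta_{\vartheta b}-\Delta_b^*>0$ on $U$. Apply Lemma 6.4 with $\nu\equiv1$ and $m=\vartheta b$, and put
$$\psi(\tau)=E\beta^T\Psi(\tau\beta),\qquad\gamma(\tau)=E\operatorname{tr}\Lambda(\tau\beta)\ge0.$$
By Stein's identity, (A.5) becomes
$$2\psi'+2\vartheta\psi/\tau\ge\psi^2+cn\gamma-e^{-cn}.$$

The Lipschitz bound on $\Lambda$ gives $\gamma(\tau)\ge\gamma_0/2$ for $\tau\le\gamma_0n^{-C}$. Set $\chi=\tau^\vartheta\psi$ and integrate from zero. For $\tau\ge1$,
$$\chi(\tau)\ge2A-e^{-cn}\tau^2+\frac12\int_1^\tau s^{-\vartheta}\chi(s)^2\,ds,\qquad A=\gamma_0^3n^{-C}\le1.$$
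If $A>0$, apply (A.1) on $[1,\tau_1]$, where $\tau_1^2=Ae^{cn}$. This gives
$$(Ae^{cn})^{(1-\vartheta)/2}\le1+2/A,$$
which is also true if $\tau_1\le1$. Hence $A$, and with it $\gamma_0$, is exponentially small.

*Part 2.* Theorem 4.2 gives $G\ge cn^{-1/2-\eta}$ for every small $\eta>0$.

For the upper bound, take $m=2u^{-3}-(1-\kappa)^{-1}u^{-2}$, so that $q_m=u^{-2}$ and $\Delta_m\equiv1$. For small $t\ge0$, let
$$b^t=1+t^2m,\qquad\nu^t=tm/b^t,\qquad\beta^t_j=(b_j^t/n)^{1/2}Z_j,$$
with independent standard normal $Z_j$. Then $\partial_t\beta^t=\nu^t\beta^t$ and $\partial_t^2\beta^t=m(b^t)^{-2}\beta^t$.

Fix $0<\tau\le1$ and put $\psi(t)=E(\nu^t\beta^t)^T\Psi(\tau\beta^t)$, so that $\psi(0)=0$. By Stein's identity, $2\psi'(t)/\tau$ is the left side of (A.5) for the triple $(b^t,m/b^t,\nu^t)$. The corresponding $d$ tends to 1 as $t\to0$. So for a fixed small $t_0$ and all $t\le t_0$,
$$2\psi'(t)/\tau\ge\psi(t)^2+\tfrac n2E\operatorname{tr}\Lambda(\tau\beta^t)-e^{-cn}.$$
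Integrate from zero and apply (A.1) on $[t_0/2,t_0]$. With $r=\tau^2$, this gives
$$0\le\bar\gamma(r):=\frac2{t_0}\int_0^{t_0/2}E\operatorname{tr}\Lambda(\sqrt r\beta^t)\,dt\le\frac C{nr},\qquad0<r\le1. \tag{A.14}$$

It remains to extrapolate to $\bar\gamma(0)=\gamma_0$. By the heat equation, differentiation in $r$ applies $\mathcal D/2$ to $\operatorname{tr}\Lambda$, where $\mathcal D=n^{-1}\sum_jb_j^t\partial_j^2$. Put $Q=L^T\operatorname{diag}(b_j^t)L/n$. Then $\partial_l\mathcal D^k\mu=E(f\mathcal H\mid S)$, where $\mathcal H$ is the Hermite polynomial with coefficient tensor $L^Te_l\otimes Q^{\otimes k}$. In terms of the Frobenius norm,
$$E(\mathcal H^2\mid S)\le(2k+1)!\,S_{ll}\|Q\|_F^{2k},\qquad\|Q\|_F\le C\|S\|/\sqrt n.$$
Cauchy–Schwarz now gives $|\bar\gamma^{(k)}|\le C_kn^{k/2+3}$.

Take the $k$th finite difference of $\bar\gamma$ at zero with step $s=n^{-1/2-\eta}$. By (A.14),
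$$\gamma_0\le2^k\max_{1\le i\le k}\bar\gamma(is)+s^k\sup|\bar\gamma^{(k)}|\le C_k(n^{-1/2+\eta}+n^{3-k\eta}).$$
Choosing $k\ge4/\eta$ completes the proof, since $\eta>0$ is arbitrary. ∎

## References

Abu-Shanab, R., Kent, J. T. and Strawderman, W. E. (2012). Shrinkage estimation with a matrix loss function. *Electron. J. Statist.* **6**. arXiv:1101.3412.

Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* **35**, 1545–1552.

Baranchik, A. J. (1973). Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *Ann. Statist.* **1**, 312–321.

Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Ann. Statist.* **18**, 471–493.

Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp.*, 13–22.

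James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* **1**, 361–379.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* **1**, 277–330.

Shaffer, J. P. (1991). The Gauss–Markov theorem and random regressors. *Amer. Statist.* **45**, 269–273.

Spiess, J. (2017). Unbiased shrinkage estimation. arXiv:1708.06436.

Stein, C. (1960). Multiple regression. In *Contributions to Probability and Statistics*, 424–443. Stanford University Press.

Zhang, Z. and Zhou, H. (2026). The equivariance criterion in a linear model for random-$X$ cases. arXiv:2609.16897.

Zhu, L. and Feng, Z. (2010). Bounds smaller than the Fisher information for generalized linear models. arXiv preprint.
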